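# How Many Antennas Does Exact Blind Over-the-Air Aggregation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Digital over-the-air computation allows an edge server to recover a sum of quantized gradients exactly. We ask how many receive antennas this requires when nobody knows the channels and the devices may use any code. We consider $K$ devices with independent uniform $q$-ary gradients, and $n$ channel uses of i.i.d. Rayleigh fading with coherence length $T$. We assume a signal-to-noise ratio of at least 0 dB, at least two channel uses per gradient entry, and enough devices to overload the channel by a logarithmic factor. For a fixed small error probability and gradients of $b\le n$ nats, the minimum number of antennas is, up to constant factors,

$$\frac{K^2}{n^2}\,(b+\ln n)\left\lceil\frac{b}{T+\ln(n/b)}\right\rceil .$$

For $b>n$, we determine it to within a factor $O(\min\{T,b/n\})$. With the resources of blind $q$-QAM aggregation, namely one pilot and one data symbol for each of $N$ entries, the minimum is $\Theta(K^2q^{2/3})$. The $q$-QAM transmitter itself needs $\Omega(K^2q\ln N)$ antennas under every decoder.

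## I. Introduction

In federated edge learning, an edge server (ES) needs only the sum of the local gradients. Over-the-air computation (OAC) lets the wireless channel form this sum. When the devices have no channel state information (CSI), the ES can average out the fading with a large antenna array.

Razavikia, Barros da Silva Jr., and Fischione [1] combine this blind reception with a labeling of $q$-ary quadrature amplitude modulation (QAM) under which superposed symbols determine the sum of the labels. With enough antennas, rounding removes the channel error completely. Their Theorem 1, applied at unit noise and fading variances with the accuracy needed for rounding, asks for order $K^4q\ln(KN/\delta)$ antennas at error probability $\delta$.

This is a sufficient condition for one scheme. It leaves open how many antennas the task itself requires, and whether a pilot followed by a QAM symbol is a good way to use the channel. We study both questions.

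### A. Literature Review

Blind aggregation from the sum of the channels was developed for analog signals in [2]. Common and orthogonal pilots are compared in [3], unbiased noncoherent aggregation is treated in [4], and a blind digital scheme is proposed in [5]. These works analyze particular families of transceivers.

Exact computation by structured codes goes back to [6], [7]. The recent scheme in [8] dispenses with transmitter CSI but uses channel estimates at the receiver.

The closest scaling law known to us concerns activity detection [9]. There, $K$ active devices are identified from the sample covariance of $T$ symbols. This uses roughly $(K/T)^2$ antennas, provided that $K$ is at most roughly $T^2$. Our problem allows arbitrarily many devices, whose individual messages need not be recoverable. To our knowledge, matching antenna bounds over all codes were not known for exact blind summation.

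We borrow several ideas: covariance decoding [9], random linear hashing [6], averaging over lattices [10], type-based transmission [11], and Stokes coordinates from polarization modulation [12]. Our covering bound adapts the entropy estimates of Schütt [13].

### B. Our Contribution

Under Assumptions 1 and 2 below, we obtain the following.

- **Converse for all codes:** We bound the number of antennas from below for arbitrary pilots, constellations, schedules, and decoders.
- **Matching constructions:** We attain the bound up to a constant whenever the rate $b/n$ or the coherence length $T$ is bounded. In general, the gap is $O(\min\{T,\lceil b/n\rceil\})$.
- **Suboptimality of $q$-QAM:** Two channel uses can carry three additive real coordinates, whereas a pilot and a QAM symbol carry two. This lowers the dependence on $q$ from $q$ to $q^{2/3}$, which is optimal.

The results are information-theoretic, and the general decoder uses exhaustive search.

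### C. Organization of the Paper

Section II gives the model and Section III the codes. Section IV states the antenna bounds, and Section V concludes. The proofs are in the Appendix.

### D. Notations

The symbols $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For Hermitian matrices, $\langle A,A'\rangle=\operatorname{tr}(AA')$. The law $\mathcal{CN}(0,\Sigma)$ has covariance $\Sigma$, and $D(\cdot\|\cdot)$ is relative entropy in nats.

## II. System Model

### A. Aggregation Model

Device $k\in[K]$ holds a quantized gradient $g_k\in\{0,\dots,q-1\}^N$. As in the error analysis of [1], the entries are uniform, and we take them to be independent. Each gradient thus carries $b=N\ln q$ nats. The ES must output the integer vector

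$$S(g)=\sum_{k=1}^K g_k,\qquad g=(g_1,\dots,g_K).$$

### B. Communication Model

There are $B$ fading blocks of length $T$. The total number of channel uses, including any pilots, is $n=BT$. In block $j$, device $k$ sends $x_{kj}(g_k)\in\mathbb C^T$, subject to $\sum_j\|x_{kj}(g_k)\|^2\le nP$. Antenna $i\in[N_r]$ receives

$$y_{ij}=\sum_k h_{ikj}\,x_{kj}(g_k)+z_{ij}.$$

All fading coefficients and noise entries are independent $\mathcal{CN}(0,1)$ variables, unknown to all terminals. Given $g$, the vectors $y_{ij}$ are therefore independent, with

$$y_{ij}\sim\mathcal{CN}(0,\Sigma_j),\qquad \Sigma_j=I+\sum_kx_{kj}x_{kj}^{\mathsf H}.\tag{1}$$

Let $\Sigma(g)$ be the block-diagonal matrix with blocks $\Sigma_j$. Let $\hat\Sigma$ be the one with blocks $N_r^{-1}\sum_iy_{ij}y_{ij}^{\mathsf H}$.

We define $N_r^\star$ as the least $N_r$ for which some encoders and decoder achieve $\Pr(\hat S\ne S(g))\le\delta$. Randomized codes give the same value, since their randomness can be fixed at its best realization.

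Set

$$\beta=\min\{b,n\},\qquad s=\left\lceil\frac{\beta}{T+\ln(n/\beta)}\right\rceil\le B.\tag{2}$$

In our codes, each device is active in order $s$ blocks.

**Assumption 1 (Parameters).** The order $q\ge2$ is a power of two, $N\le n/2$, $P\ge1$, and $0<\delta\le1/32$.

**Assumption 2 (Overloaded channel).** For a sufficiently large absolute constant $C_0$,

$$K\ge C_0\,\frac ns\,\ln\frac{nKP}{\delta}.$$

When $b$ is at least a fixed fraction of $n$, Assumption 2 asks for order $T\ln(nKP/\delta)$ devices.

## III. Encoding and Decoding

### A. Decoder

We divide the devices into at most $n$ groups. The ES decodes the sum of each group and adds the results.

Fix $\Gamma>0$ and call $g$ *admissible* if $\|\Sigma(g)\|\le\Gamma$. Each group has a real-linear statistic $\mathcal L$ on block-diagonal Hermitian matrices such that

$$\|\mathcal L(A)\|\le C\|A\|_F,\qquad \|\mathcal L^*\mathcal L(A)\|\le C\|A\|.\tag{3}$$

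The ES finds an admissible $g'$ minimizing $\|\mathcal L(\hat\Sigma-\Sigma(g'))\|$ and outputs the sum of that group in $g'$.

**Lemma 1.** *Let the countable set $\mathcal V$ contain $\mathcal L(\Sigma(g')-\Sigma(g))$ whenever the group sums of $g$ and $g'$ differ. If the true tuple is admissible, the group is decoded incorrectly with probability at most*

$$\sum_{v\in\mathcal V}\exp\big(-cN_r\|v\|^2/\Gamma^2\big).$$

*Proof.* See Appendix A.

### B. Sum Code

Let $m\ge2N$ and $G\in\mathbb R^{(m-N)\times N}$. Device $k$ forms

$$c_k=\left(\frac{g_k-\frac{q-1}{2}\mathbf 1}{q},\ (Gg_k+d_k)\bmod 1\right)\in[-\tfrac12,\tfrac12)^m,\tag{4}$$

where the $d_k$ are independent uniform dithers known to the ES. For fixed $G$, all coordinates of all the $c_k$ are independent and centered.

If two tuples have different group sums, the corresponding sums of codewords differ by an element of

$$\mathcal V_G=\{(z/q,\ Gz+u):z\in\mathbb Z^N\setminus\{0\},\ u\in\mathbb Z^{m-N}\}.$$

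This set does not depend on the number of devices.

**Lemma 2.** *Let $t_0=256\pi q^{2N/m}$. There is a matrix $G$ such that, for all $t\ge t_0$,*

$$\sum_{v\in\mathcal V_G}e^{-t\|v\|^2}\le e^{-mt/t_0}.$$

*Proof.* See Appendix B.

### C. Two Modulations

Form $\lfloor B/r\rfloor$ frames of $r$ blocks, and assign $L$ groups to each frame. The groups are as equal in size as possible. A device transmits only in its frame and sends $d$ coordinates of (4) per block, so $m=rd$.

**Grouped pilots** ($2\le L\le T/2$, $d=2(T-L)$). Pack the coordinates into $v\in\mathbb C^{T-L}$. A device in group $l$ sends

$$x=(\sqrt L\,e_l,\ v),$$

where $e_l$ is the $l$-th unit vector of $\mathbb C^L$. The statistic reads the entries $(\Sigma_j)_{L+i,l}$, $i\le T-L$. These equal $\sqrt L$ times the group sum of the vectors $v$.

**Hopf modulation** ($L=1$, $d=2T-1$). Pack the coordinates into $a\in\mathbb R$ and $v\in\mathbb C^{T-1}$, and send

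$$x=\frac1{\sqrt2}\Big(\alpha,\ \frac v\alpha\Big),\qquad\text{where}\quad\alpha^2-\frac{|v_1|^2}{\alpha^2}=1+a.\tag{5}$$

There is a unique solution $\alpha>0$, and $\alpha^2\in[\frac12,2]$. Then

$$2(|x_1|^2-|x_2|^2)=1+a,\qquad 2x_{i+1}\bar x_1=v_i.$$

The statistic reads $2((\Sigma_j)_{11}-(\Sigma_j)_{22})$ and the entries $2(\Sigma_j)_{i+1,1}$. Up to a known constant, these are the group sums of all $2T-1$ coordinates. For $T=1$, the terms involving $v_1$ and the second slot are omitted. For $T=2$, the three coordinates are those of the Hopf map $\mathbb C^2\to\mathbb R^3$.

Both modulations have $d\ge T$ and $\|x\|^2\le T$.

**Proposition 1.** *Let Assumption 1 hold and put $\kappa=Kr/B$. If $m\ge2N$ and $\kappa\ge T+\ln(8n/\delta)$, then*

$$N_r^\star\le C\,\frac{\kappa^2}{L}\,q^{2N/m}\Big(1+\frac{\ln(n/\delta)}m\Big).$$

*Proof.* See Appendix C.

### D. Index Modulation

At very low rates, it pays to encode information in the choice of slot. Let $J$ be a power of two and $r=\lceil b/\ln J\rceil$.

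Pad the binary digits of $g_k$ with shared random bits to obtain $r$ independent uniform words $a_1,\dots,a_r\in\{0,\dots,J-1\}$. Let $\xi_k\in\{0,1\}^{rJ}$ concatenate their indicator vectors. The gradient $g_k$ is a fixed linear function of $\xi_k$. With $G\in\mathbb R^{r\times rJ}$ and an independent uniform dither, compute

$$\theta=(G\xi_k+d_k)\bmod J\in[0,J)^r.$$

Each group receives $3r$ sections of $J$ slots, and each section occupies its own $\lceil J/T\rceil$ blocks. For $i\in[r]$, a device sends

- energy $1$ in slot $a_i$ of section $i$;
- energy $1$ in slot $\lfloor\theta_i\rfloor$ of section $r+i$;
- energy $\theta_i-\lfloor\theta_i\rfloor$ in slot $\lfloor\theta_i\rfloor$ of section $2r+i$.

It is silent elsewhere. The statistic reads every diagonal entry of $\Sigma$ in the first $2r$ sections. For each remaining section, it reads the sum of the diagonal entries divided by $\sqrt J$.

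**Proposition 2.** *Let Assumption 1 hold. Suppose that $J\ge\max\{T,J_0\}$ for a large absolute constant $J_0$, that $6rJ\le n$, and that $Kr/n\ge\ln(2n/\delta)$. Then*

$$N_r^\star\le C\,\frac{K^2}{n^2}\,r\Big(b+\ln\frac n\delta\Big).$$

*Proof.* See Appendix D.

## IV. Theoretical Analysis

### A. Required Number of Antennas

**Theorem 1.** *Let Assumptions 1 and 2 hold, and define*

$$\mathcal M=\frac{K^2}{n^2}\;s\,\Big(\beta+\ln\frac n\delta\Big)\exp\Big(\frac{2b}{(2T-1)B}\Big).$$

*Then*

$$c\,\mathcal M\ \le\ N_r^\star\ \le\ C\min\{T,\lceil b/n\rceil\}\,\mathcal M.$$

*In particular, if $b\le n$,*

$$N_r^\star\asymp\frac{K^2}{n^2}\Big(b+\ln\frac n\delta\Big)\left\lceil\frac b{T+\ln(n/b)}\right\rceil.$$

*Proof.* The upper bound is proved in Appendix E and the lower bound in Appendix F.

For fixed $\delta$, the theorem has three regimes.

| Gradient size | Order of $N_r^\star$ |
|---|---|
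| $b\le T+\ln(n/b)$ | $K^2(b+\ln n)/n^2$ |
| $T+\ln(n/b)\le b\le n$ | $K^2b^2/\big(n^2(T+\ln(n/b))\big)$ |
| $b\ge n$ | $(K^2/T)\,q^{2N/((2T-1)B)}$, within a factor $O(\min\{T,b/n\})$ |

**Remark 1.** In the middle regime, the latency and the array size are related by

$$n\asymp \frac{Kb}{\sqrt{N_r^\star\,(T+\ln(n/b))}}.$$

Latency thus falls only with the square root of the number of antennas. Moreover, our codes use $P=1$. Additional power cannot change the order while Assumption 2 holds.

### B. Comparison with $q$-QAM

The scheme in [1] uses one independently fading subchannel per gradient entry, and the ES needs the sum of the channels on each. Counting one pilot for this sum gives $T=2$ and $B=N$.

**Corollary 1.** *Let $T=2$, $B=N$, and $K\ge C\ln(NKP/\delta)$, and let Assumption 1 hold. Then*

$$N_r^\star\asymp K^2q^{2/3}\Big(1+\frac{\ln(1/\delta)}N\Big).$$

*The upper bound is attained with error probability at most $\delta$ for every tuple of gradients.*

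*Proof.* Here $s\asymp\beta\asymp N$, so Theorem 1 gives the order. Under Hopf modulation with $r=B$, every tuple satisfies $\|\Sigma(g)\|\le1+2K$. Lemmas 1 and 2 therefore apply to every tuple. ∎

**Proposition 3.** *Let $q$ be a power of four, $K\ge C$, and $\delta\le1/32$. Suppose that the devices use the $q$-QAM encoder of [1] and that the ES knows the sum channels exactly. Even without noise, every decoder with error probability at most $\delta$ needs*

$$N_r\ge cK^2q\ln(N/\delta).$$

*Proof.* See Appendix I.

**Remark 2.** The improvement in $q$ needs no search. If $q=Q^3$, send the three centered base-$Q$ digits of each entry, divided by $Q$, through (5). The ES rounds its three statistics. By (6) below, $CK^2q^{2/3}\ln(N/\delta)$ antennas suffice.

## V. Conclusion

For uniform gradients on an overloaded Rayleigh block-fading channel, we determined the order of the number of antennas needed for exact blind aggregation whenever the rate or the coherence length is bounded. With the resources of blind $q$-QAM, quadratic growth in $K$ is unavoidable. The linear growth in $q$ and the logarithmic growth in the model size can both be avoided.

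We have not closed the factor $\min\{T,b/n\}$ when both quantities are large. Efficient decoding at the optimal order also remains open.

## Appendix

### A. Proof of Lemma 1

Let $A$ be block-diagonal and Hermitian, and let $\mu_l$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. By (1), $\langle A,\hat\Sigma-\Sigma\rangle$ is distributed as $N_r^{-1}\sum_{i,l}\mu_l(E_{il}-1)$, with independent unit exponential variables $E_{il}$. If $\|\Sigma\|\le\Gamma$, Bernstein's inequality [14, Sec. 2.8] gives

$$\Pr\big(\langle A,\hat\Sigma-\Sigma\rangle\ge u\big)\le\exp\Big(-cN_r\min\Big\{\frac{u^2}{\Gamma^2\|A\|_F^2},\frac u{\Gamma\|A\|}\Big\}\Big).\tag{6}$$

Let $g'$ be admissible and $v=\mathcal L(\Sigma(g')-\Sigma(g))$. The decoder can prefer $g'$ to $g$ only if

$$\langle\mathcal L^*v,\hat\Sigma-\Sigma(g)\rangle\ge\|v\|^2/2.$$

This event depends on $g'$ only through $v$. By (3), $\|\mathcal L^*v\|_F\le C\|v\|$ and $\|\mathcal L^*v\|\le C\Gamma$. Apply (6) and sum over $v$. ∎

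### B. Proof of Lemma 2

Draw the entries of $G$ independently and uniformly from $[0,1)$. For each nonzero integer vector $z$, the vector $Gz$ is uniform modulo $\mathbb Z^{m-N}$.

Put $\varsigma=\sqrt{\pi/t_0}=q^{-N/m}/16$. Since $\sum_{z\in\mathbb Z}e^{-t_0z^2/q^2}\le1+q\varsigma$ and $m\ge2N$,

$$\begin{aligned}\mathbb E\sum_{v\in\mathcal V_G}e^{-t_0\|v\|^2}&\le(1+q\varsigma)^N\varsigma^{m-N}\\&\le2^N\max\{\varsigma^{m-N},q^N\varsigma^m\}\le2^N16^{N-m}\le e^{-m}.\end{aligned}$$

Fix a matrix $G$ that meets this bound. For $t\ge t_0$, use $\sum a_i^p\le(\sum a_i)^p$ with $p=t/t_0\ge1$. ∎

### C. Proof of Proposition 1

Each group has at most $2\kappa/L+1\le3\kappa/L$ devices. In one block, the vectors $v$ form a matrix with at most $3\kappa$ rows and $T\le\kappa$ columns.

Its real and imaginary parts have independent, centered, bounded entries. Each part therefore has norm at most $C\sqrt\kappa$ with probability at least $1-2e^{-\kappa}$ [14, Thm. 4.4.5]. The scaling in (5) does not increase the norm, and the first $L$ transmitted columns also have norm at most $C\sqrt\kappa$. Thus, with $\Gamma=C\kappa$, the true tuple is admissible except with probability $4ne^{-\kappa}\le\delta/2$.

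Both statistics satisfy (3), because in each block they read part of one column and at most two diagonal entries. Their difference set is contained in $\sqrt L\,\mathcal V_G$.

Put $t=cN_rL/\kappa^2$. If $t\ge t_0$, Lemmas 1 and 2 bound the remaining error probability by $ne^{-mt/t_0}$. This is at most $\delta/2$ for the stated number of antennas. ∎

### D. Proof of Proposition 2

Put $\kappa=Kr/n$. There is room for at least $n/(12rJ)$ groups, so each has at most $13\kappa J$ devices. Each device uses energy at most $3r\le n$.

A device occupies at most one slot per block, so $\Sigma$ is diagonal. Within a section, the devices choose their slots independently and uniformly. By the Chernoff bound, no slot has more than $26\kappa$ devices, except with probability $ne^{-4\kappa}\le\delta/2$. We take $\Gamma=27\kappa$. Condition (3) holds because $\mathcal L^*\mathcal L$ selects and averages diagonal entries.

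If two group sums differ, the statistics differ by $(z,z',f/\sqrt J)$, where $z,z'\in\mathbb Z^{rJ}$, $z\ne0$, $f\in\mathbb R^r$, and

$$\sum_{a=0}^{J-1}a\,z'_{ia}+f_i\equiv(Gz)_i\pmod J,\qquad i\in[r].$$

Let $\mathcal V$ be the set of all such vectors. Draw the entries of $G$ independently and uniformly from $[0,J)$, and put $t_1=\ln J+2$. For fixed $z\ne0$ and $z'$, the $f_i$ range over independent uniform cosets of $J\mathbb Z$. Hence, for $J\ge J_0$,

$$\mathbb E\sum_{v\in\mathcal V}e^{-t_1\|v\|^2}\le(1+3e^{-t_1})^{2rJ}\Big(\frac\pi{t_1J}\Big)^{r/2}\le\Big(\frac3{\sqrt J}\Big)^r\le e^{-rt_1/4}.$$

As in Appendix B, some $G$ satisfies $\sum_ve^{-t\|v\|^2}\le e^{-rt/4}$ for all $t\ge t_1$. By Lemma 1 and a union bound over the groups, it suffices that

$$N_r\ge C\kappa^2\Big(\ln J+\frac{\ln(n/\delta)}r\Big).$$

Finally, $r\ln J\le b+\ln n$. ∎

### E. Proof of the Upper Bound in Theorem 1

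Let $C_1$ be a large absolute constant. In every case below $r\ge s$, so Assumption 2 implies the condition on $K$ in Proposition 1 or 2.

*Case 1: $b\ge n$.* Put $R=b/n$, $r=B$, and $L=\max\{1,\lfloor T/(2R)\rfloor\}$. Then $m\ge n\ge2N$ and $1/L\le C\min\{T,R\}/T$. If $L=1$, then $m=(2T-1)B$. Otherwise,

$$\frac{2b}m-\frac{2b}{(2T-1)B}\le\frac{RT}{T-L}-R=\frac{RL}{T-L}\le1.$$

Proposition 1 gives the claim.

*Case 2: $T/3\le b<n$ and $\ln(n/b)\le C_1T$.* Put $r=\min\{B,\lceil3b/T\rceil\}$ and $L=\max\{1,\lfloor T/2\rfloor\}$. Then $rT\asymp b$, $r\asymp s$, and

$$m\ge rT\ge\min\{n,3b\}\ge\max\{2N,b\}.$$

Proposition 1 gives $N_r^\star\le C(K/n)^2r(rT+\ln(n/\delta))\le C\mathcal M$.

*Case 3: $b<T/3$.* Here $s=1$. Cut the blocks into sub-blocks of length $T'=\lceil3b\rceil$, discarding at most half of the channel uses. Apply Proposition 1 to the sub-blocks, with $r=1$ and $L=\lfloor T'/2\rfloor$. Distinct sub-blocks serve disjoint sets of devices, so (1) holds for them. Since $m\ge T'\ge2N$, we obtain $N_r^\star\le C(K/n)^2(b+\ln(n/\delta))$.

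*Case 4: $\ln(n/b)>C_1T$.* Let $J$ be the largest power of two not exceeding $\sqrt{n/b}$. For large $C_1$, we have $J\ge\max\{T,J_0\}$ and $s\le r\le Cs$. Also $r\le b/\ln2$, so $6rJ\le9\sqrt{nb}\le n$. Proposition 2 gives the claim. ∎

### F. Proof of the Lower Bound in Theorem 1

Fix a deterministic code with error probability at most $\delta$, and put $\lambda=16n/K$.

**Step 1: Most codewords are weak relative to their interference.** Let $\Sigma_{-k,j}$ be $\Sigma_j$ without the term of device $k$. For a possible gradient $a$ of that device, define

$$w_{kj}(a)=\Sigma_{-k,j}^{-1/2}\,x_{kj}(a).$$

The Sherman–Morrison formula gives

$$\sum_{k,j}\frac{\|w_{kj}(g_k)\|^2}{1+\|w_{kj}(g_k)\|^2}=\sum_{k,j}x_{kj}^{\mathsf H}\Sigma_j^{-1}x_{kj}\le n.$$

We have $u/(1+u)\ge\frac12\min\{u,1\}$. For uniform $k$ and $g$, Markov's inequality thus yields

$$\Pr\Big(\sum_j\min\{\|w_{kj}(g_k)\|^2,1\}>\lambda\Big)\le\frac18.\tag{7}$$

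Likewise, the conditional error probability exceeds $8\delta$ for at most one eighth of the tuples.

We can therefore fix a device $k$ and all other gradients so that at least $\frac34e^b$ values $a$ have two properties. First, the conditional error probability is at most $8\delta$. Second, the matrix $\Theta(a)=\operatorname{diag}_j(w_{kj}(a)w_{kj}(a)^{\mathsf H})$ belongs to

$$\mathcal K=\Big\{\operatorname{diag}_j(w_jw_j^{\mathsf H}):\ \sum_j\min\{\|w_j\|^2,1\}\le\lambda,\ \ \sum_j\|w_j\|^2\le nP\Big\}.$$

Call these values *retained*. They all give different sums.

**Step 2: A testing bound.** For $A,A'\succeq I$, the sum of the two relative entropies between $\mathcal{CN}(0,A)$ and $\mathcal{CN}(0,A')$ is

$$\operatorname{tr}\big(A^{-1}(A-A')A'^{-1}(A-A')\big)\le\|A-A'\|_F^2.$$

The output laws thus satisfy $D(\mathbb P_a\|\mathbb P_{a'})\le N_r\|\Theta(a)-\Theta(a')\|_F^2$.

Suppose that $W\ge2$ retained values have their matrices in a set of Frobenius diameter $\rho$. Fix one of them, $a'$. There is another one, $a$, whose sum is output with probability at most $8\delta/(W-1)$ under $\mathbb P_{a'}$. Under $\mathbb P_a$, this sum is output with probability at least $3/4$. Data processing and $8\delta\le1/4$ give

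$$N_r\rho^2\ge\frac34\ln\frac{W-1}{8\delta}-\ln2\ge c\ln\frac W\delta.\tag{8}$$

**Step 3: Covering.** We use the following lemma, proved in Appendix G.

**Lemma 3.** *Let $t\le B$ be a positive integer with $\lambda\log_2(2KP)\le t$, and let $0<\eta\le1$. For an absolute constant $C_2$, the set $\mathcal K$ can be partitioned into at most*

$$\binom Bt(C_2/\eta)^{(2T-1)t}$$

*cells, each of squared diameter at most $4(\eta^2+\mathbf 1\{t<B\})\lambda^2/t$.*

Take $t=\lfloor c_1s\rfloor$ for a small absolute constant $c_1$, and choose $C_0$ large in terms of $c_1$.

Suppose that $t\ge1$. Assumption 2 allows us to apply Lemma 3 with $\eta=1$. Moreover, $t\le2c_1\beta/(T+\ln(n/\beta))$, which also forces $\beta\ge1/(2c_1)$. The logarithm of the number of cells is at most

$$t\ln\frac n\beta+t\ln\frac{e\beta}t+CTt\le\frac\beta2.$$

Some cell therefore contains $W\ge\frac34e^{\beta/2}\ge2$ retained values, and $\rho^2\le C\lambda^2/s$.

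Suppose instead that $t=0$. Then $s<1/c_1$, and Assumption 2 gives $\lambda<1$. The whole of $\mathcal K$ has diameter at most $2\lambda$ and contains $W\ge\lceil\frac34e^b\rceil\ge2$ retained values.

In both cases, (8) gives

$$N_r\ge c\,\frac{K^2}{n^2}\,s\Big(\beta+\ln\frac1\delta\Big).\tag{9}$$

**Step 4: The exponential factor.** Put

$$\eta=C_2\exp\Big(-\frac{b-n}{(2T-1)B}\Big).$$

If $b\le n$ or $\eta>1$, the exponential factor in $\mathcal M$ is bounded by an absolute constant. Otherwise $s=B$, and Lemma 3 with $t=B$ gives at most $e^{b-n}$ cells. Some cell contains $W\ge\frac34e^n$ retained values and has $\rho^2\le4\eta^2\lambda^2/B$. Then (8) proves (9) with the additional factor $\exp(2b/((2T-1)B))$.

**Step 5: The term $\ln n$.** If $\beta\ge\frac12\ln n$, or if $n$ is bounded by an absolute constant, this term is already absorbed. Otherwise $b=\beta$ and $s=1$, and Assumption 2 gives $\lambda\le1/4$. The following lemma, proved in Appendix H, then combines with (9) to finish the proof.

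**Lemma 4.** *If $\lambda\le1/4$, then $N_r\lambda^2\ge c\ln n-C$.* ∎

### G. Proof of Lemma 3

Call block $j$ *heavy* if $\|w_j\|^2>1$. There are $h\le\lambda\le t$ heavy blocks.

Select the $t$ blocks with the largest $\|w_j\|$. Each unselected block has $\|w_j\|^2\le\lambda/t$, and these values sum to at most $\lambda$. The unselected part of the matrix thus has squared Frobenius norm at most $\lambda^2/t$.

For a selected block, let $i_j$ be the least nonnegative integer such that $\|w_j\|^2\le2^{i_j}\lambda/t$. Then

$$i_j\le\log_2(1+2t\|w_j\|^2/\lambda).$$

The blocks that are not heavy contribute at most $3t$ to $\sum_j i_j$. By concavity and $nP/\lambda=KP/16$, the heavy blocks, if any, contribute at most

$$h\log_2\Big(1+\frac{2tnP}{\lambda h}\Big)\le\lambda\log_2\Big(1+\frac{KPt}\lambda\Big)\le\lambda\log_2(KP)+2t\le3t.$$

Thus $\sum_j i_j\le6t$, and at most $2^{7t}$ sequences $(i_j)$ occur.

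Multiplying $w$ by a phase does not change $ww^{\mathsf H}$, so its first coordinate may be taken real. The set $\{ww^{\mathsf H}:\|w\|^2\le u\}$ is then the image of a ball of radius $\sqrt u$ in $\mathbb R^{2T-1}$ under a $2\sqrt u$-Lipschitz map. By the volume bound, it splits into at most $(1+4u/\epsilon)^{2T-1}$ cells of diameter at most $2\epsilon$.

Apply this to each selected block with $u=2^{i_j}\lambda/t$ and $\epsilon=\eta\lambda/t$. The total number of cells is at most

$$\binom Bt\,2^{7t}\,(5\cdot2^6/\eta)^{(2T-1)t}.$$

The selected blocks contribute at most $4\eta^2\lambda^2/t$ to the squared diameter. The others, if there are any, contribute at most $4\lambda^2/t$. ∎

### H. Proof of Lemma 4

We use the second-moment method for mixtures of alternatives; see [15, Ch. 2].

Let $g,g'$ be independent uniform tuples. Obtain $g^{(k)}$ from $g$ by replacing $g_k$ with $g'_k$. With $\Sigma=\Sigma(g)$, put

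$$u_{kj}=\Sigma_j^{-1/2}x_{kj}(g_k),\qquad v_{kj}=\Sigma_j^{-1/2}x_{kj}(g'_k).$$

Let $U_k$ and $V_k$ be block-diagonal with blocks $u_{kj}u_{kj}^{\mathsf H}$ and $v_{kj}v_{kj}^{\mathsf H}$. Note that $\sum_kU_k\preceq I$.

Let $\iota_k$ indicate the event that $g_k\ne g'_k$, $\operatorname{tr}U_k\le\lambda$, and $\operatorname{tr}V_k\le\lambda$. Since $\Sigma_j\succeq\Sigma_{-k,j}$ and $\lambda<1$, (7) gives $\mathbb E\iota_k\ge\frac12-\frac28=\frac14$ for uniform $k$.

For a channel output $Y\sim\mathbb P_g$, define

$$Z=\frac1K\sum_k\iota_k\Big(\frac{d\mathbb P_{g^{(k)}}}{d\mathbb P_g}(Y)-1\Big).$$

Each $g^{(k)}$ is uniform, and $\iota_k=1$ implies $S(g^{(k)})\ne S(g)$. Consequently,

$$\sqrt{\mathbb EZ^2}\ge\mathbb E\big[Z\,\mathbf 1\{\hat S\ne S(g)\}\big]\ge\frac14-2\delta\ge\frac3{16}.\tag{10}$$

We now bound $\mathbb EZ^2$ from above. Let $k,l$ be independent uniform indices, and put

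$$\Delta_k=V_k-U_k,\qquad\chi=\langle U_k+V_k,\ U_l+V_l\rangle.$$

Gaussian integration gives

$$\mathbb EZ^2=\mathbb E\big[\iota_k\iota_l\big(\det(I-\Delta_k\Delta_l)^{-N_r}-1\big)\big].$$

When $\iota_k\iota_l=1$, we have $\chi\le4\lambda^2$ and $\|\Delta_k\Delta_l\|\le1/16$. Expanding into four products also gives $|\operatorname{tr}(\Delta_k\Delta_l)|\le\chi$ and $\|\Delta_k\Delta_l\|_F^2\le4\chi$. The power series of the logarithm then yields $-\ln\det(I-\Delta_k\Delta_l)\le5\chi$. By convexity,

$$\mathbb EZ^2\le\frac{\mathbb E[\iota_k\iota_l\chi]}{4\lambda^2}\,e^{20N_r\lambda^2}.\tag{11}$$

Three of the four terms of $\chi$ contain a matrix $U$. Averaging over its index and using $\sum_kU_k\preceq I$ bounds each of their contributions to $\mathbb E[\iota_k\iota_l\chi]$ by $\lambda/K$.

It remains to treat $\langle V_k,V_l\rangle$. The case $k=l$ contributes at most $\lambda^2/K$. For $k\ne l$, work in one block, omit its index, and put

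$$z=(I+v_lv_l^{\mathsf H}-u_lu_l^{\mathsf H})^{-1}v_l.$$

Since $\|u_l\|,\|v_l\|\le1/2$, we have $\|z\|\le2/3$. The identity $(1-v_l^{\mathsf H}z)v_l=z-(u_l^{\mathsf H}z)u_l$ gives

$$|v_k^{\mathsf H}v_l|\le\tfrac32|v_k^{\mathsf H}z|+\tfrac12|v_k^{\mathsf H}u_l|.$$

Summed over the blocks, $|v_k^{\mathsf H}u_l|^2$ equals $\langle V_k,U_l\rangle$. Summed over the blocks, $|v_k^{\mathsf H}z|^2$ equals the value of $\langle V_k,U_l\rangle$ after $g_l$ and $g'_l$ are exchanged. This exchange preserves the joint law, and after it $\operatorname{tr}V_k\le4\lambda/3$. The same averaging therefore applies to both sums.

Altogether,

$$\mathbb E[\iota_k\iota_l\chi]\le C\lambda/K\le C\lambda^2/n.$$

Equations (10) and (11) now give $e^{20N_r\lambda^2}\ge cn$. ∎

### I. Proof of Proposition 3

Consider one subchannel, and let $x_1,\dots,x_K$ be the centered QAM symbols with unit spacing. Removing the noise can only help the ES. Each antenna then observes $u=\sum_kh_k$ and $y=\sum_kh_kx_k$. With $\mu=K^{-1}\sum_kx_k$ and $V=\sum_k|x_k-\mu|^2$,

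$$u\sim\mathcal{CN}(0,K),\qquad y\mid u\sim\mathcal{CN}(\mu u,V).$$

Arrange devices $2,\dots,K$ into disjoint pairs. Then $V$ is at least the sum of $\frac12|x_k-x_l|^2$ over these pairs. The terms are independent, have mean $(q-1)/6$, and are at most $q$. By Chebyshev's inequality, with probability at least $1/2$ we have $V\ge cKq$ for every value of $x_1$.

On this event, flip the least significant bit of the first device's entry. This changes the integer sum. Under the labeling of [1], it changes $x_1$ by $\pm1$, $\mu$ by $\pm1/K$, and $V$ to a value $V'$ with $|V-V'|\le C\sqrt q$. The relative entropy per antenna is

$$\frac1{KV'}+\frac V{V'}-1-\ln\frac V{V'}\le\frac C{K^2q}.$$

Two equally likely hypotheses at relative entropy $D$ cannot be distinguished with error probability below $\frac14e^{-D}$ [15, Ch. 2]. The optimal error probability on one subchannel therefore satisfies

$$p\ge\tfrac18\exp\big(-CN_r/(K^2q)\big).$$

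The $N$ subchannels and their inputs are independent, so the optimal overall success probability is $(1-p)^N$. Requiring it to be at least $1-\delta$ forces $p\le1.1\,\delta/N$. Hence

$$N_r\ge cK^2q\ln\frac N{9\delta},$$

and the claim follows from $\delta\le1/32$. ∎
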